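# Connectivity threshold of global preference systems in P2P networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ peers share one ranking, have the same quota $b$, and accept each other independently with a fixed probability $p\in(0,1)$. Gai et al. observed by simulation, for $p=1/2$, that the stable configuration has a finite diameter of order $n/b$. We determine the quota from which this is true, up to a constant factor depending on $p$. If $b\le c(p)\log n/\log\log n$, then with high probability no component has more than $\sqrt n$ peers. If $(2p+\varepsilon)\log n/\log\log n\le b\le n^{1/3}$, then with high probability the configuration is connected and has diameter $\Theta(n/b)$.

**Keywords:** P2P, stable $b$-matching, global preferences, stratification, random graphs, connectivity

## 1 Introduction

*Motivation.* When peers select partners by an intrinsic capacity, such as upload bandwidth in BitTorrent, they all rank each other in the same way. If every pair is acceptable, the stable configuration splits into cliques of $b+1$ consecutive peers, between which no data can travel. Gai, Lebedev, Mathieu, de Montgolfier, Reynier and Viennot [1, Section 5] use an Erdős–Rényi acceptance graph as a remedy. On $\mathcal G(2500,1/2)$ they report a finite diameter of order $n/b$. But peers still link only to peers of similar rank, so one local accident can cut the network in two. We ask how far the remedy scales.

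*Previous work.* Global preferences are acyclic, hence have a unique stable configuration [1, 2]. The clique structure and the stratification by rank are studied in [3]. Mathieu, Postelnicu and Reynier [4] obtain a fluid limit for the rank of a mate when $b=1$ and the expected degree is constant, and mean-field equations when $b>1$. These results describe a typical peer, whereas connectivity is decided by rare events. We know of no earlier theorem on the connectivity of this random graph.

*Contribution.* For fixed $p\in(0,1)$ and a common quota, we show that the threshold has order $\log n/\log\log n$. The main result is the lower bound. The obvious obstruction, an isolated clique, has probability $e^{-\Omega(b^2)}$ at a given rank, which would suggest a threshold of order $\sqrt{\log n}$. We exhibit a much cheaper one. Over a stretch of $\Theta(b^2)$ peers, small biases can synchronize the moments at which peers fill their quotas, until a block of about $b/p$ peers closes on itself. The whole scenario has probability at least $b^{-O(b)}$.

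The change of measure we use is a standard large deviation method, and Lemma 4 is a crude form of the enumeration results of [5, 6]. The new ingredient is an energy that measures the lack of synchronization.

*Roadmap.* Section 2 builds the stable configuration with a queue. Section 3 states the threshold and proves the upper bound. Section 4 proves the lower bound. Section 5 lists open questions, and Section 6 concludes.

## 2 Definitions and construction of the stable configuration

*Preference system.* The peers are $[n]=\{1,\dots,n\}$, and everybody prefers smaller indices. The acceptance graph $G$ contains each pair independently with probability $p$. A configuration is a subgraph of $G$ with degrees at most $b$. A peer with $b$ links is *saturated*. A configuration is *stable* if every acceptable unlinked pair has an end saturated with mates it prefers to the other end.

*Conventions.* The number $p\in(0,1)$ is fixed and logarithms are natural. The letter $C$ denotes constants that depend only on $p$ and may change from line to line. "With high probability" (w.h.p.) refers to $n\to\infty$.

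*Queue.* Let the peers arrive in order. The *queue* lists the unsaturated peers that have arrived, best first. At step $j$, peer $j$ *tests* the members of the queue in turn and links to the acceptable ones. If it reaches $b$ links, it *skips* the remaining members. Otherwise it joins the queue. Saturated peers leave.

A pair $i<j$ is untested only if $i$ has $b$ mates better than $j$, or $j$ has $b$ mates better than $i$. So step $t$ ends with the stable configuration of $[t]$. We let the run continue forever. Step $t$ is a *cut* if it leaves the queue empty, in which case no link leaves $[t]$.

*Notation.* Before step $i$, the queue has length $\ell_i$, and $D_i=i-1-\ell_i$ peers are saturated. Peer $i$ becomes saturated at step $\tau_i\ge i$. Over the whole run it belongs to $N_i$ tested pairs and $s_i$ skipped pairs.

*Relaxed run.* For a set $S$ of peers, the *$S$-relaxed run* gives unlimited quotas to $S$ and ignores the pairs inside $S$. It is independent of $G[S]$. As long as no peer of $S$ is saturated in the true run, the two runs create the same links, apart from those inside $S$.

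**Lemma 1.**

1. *Any two members of the queue have been tested together, and each member $i$ has $N_i$ at least the length of the queue.*
2. *$\tau_i=D_i+1+N_i+s_i$ and $\tau_i\le i+N_i$.*
3. *$N_i$ is distributed as the number of Bernoulli($p$) trials needed for $b$ successes. In particular $\mathbb P(N_i>x)\le e^{-px/8}$ for integers $x\ge 2b/p$.*

*Proof.* A peer joins the queue only after testing all of it, and each member needs at least one more test. This gives 1.

Counting the pairs of $i$ gives $N_i+s_i=\ell_i+\tau_i-i$, which is the identity in 2. If $i$ joins the queue, the peers ahead of it have at most $b\ell_i$ free slots, and each arrival that skips $i$ fills $b$ of them. Hence $s_i\le\ell_i$, which gives the inequality.

So $i$ keeps being tested until it is saturated, and each test reveals a new pair. This and Chernoff's bound give 3. ∎

## 3 Connectivity threshold

**Theorem 1.** *Fix $p\in(0,1)$ and $\varepsilon>0$. There is $c=c(p)>0$ such that the stable configuration has the following properties w.h.p.*

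1. *If $1\le b\le c\log n/\log\log n$, every component has at most $\sqrt n$ peers.*
2. *If $(2p+\varepsilon)\log n/\log\log n\le b\le n^{1/3}$, it is connected and has diameter $\Theta(n/b)$.*

Part 1 is proved in Section 4. For part 2, we first show that many peers are rarely close to saturation together, and then that a component cannot end otherwise.

**Lemma 2.** *Let $S\subseteq[t]$ have size $r$. The probability that, after step $t$, every peer of $S$ has between $1$ and $q$ free slots is at most $(Cq)^r/\sqrt{r!}$.*

*Proof.* Condition on the number $a_j$ of links of each $j\in S$ after step $t$ of the $S$-relaxed run. On the event considered, all pairs of $S$ have been tested. So the degree of $j$ in $G[S]$ lies in $[b-a_j-q,\,b-a_j-1]$. Reveal $G[S]$ one peer at a time. A peer with $k$ unrevealed pairs gains a binomial number of neighbors, which takes each value with probability at most $C/\sqrt{k+1}$. Multiply over $k=0,\dots,r-1$. ∎

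*Proof of Theorem 1, part 2.* Choose $\alpha\in(0,1)$ with $(1-\alpha)(2p+\varepsilon)>2p$, and put
$$L=\lceil b\log^2b\rceil,\qquad q=\lceil\log^3b\rceil,\qquad r=\lfloor(1-\alpha)b/p\rfloor .$$
Since $b\log b\ge(2p+\varepsilon-o(1))\log n$, w.h.p. the following hold for all $t\le n$.

* **(A)** $N_t\le L$. This follows from Lemma 1. The queue after step $t$ then lies in $(t-L,t]$.
* **(B)** After step $t$, fewer than $r$ members of the queue have at most $2q$ free slots. By Lemma 2, (A) holds and (B) fails with probability at most
$$n\binom Lr\frac{(Cq)^r}{\sqrt{r!}}=n\,b^{-(1/2-o(1))r}=o(1).$$
* **(C)** If $A\subseteq(t-L,t]$ and $B\subseteq(t,t+L]$ satisfy $|A|<r$ and $|B|=q$, then $G$ has fewer than $q(b-3q)$ edges between them. The mean is at most $(1-\alpha)bq$, so the failure probability is at most $n4^Le^{-\Omega(bq)}=o(1)$.

We claim that, after any step $t\le n$, a component $K$ with at least $2q$ peers has at least $q$ peers in the queue. Suppose not. Let $K'$ consist of the last $2q$ peers of $K$, and put $t'=\min K'-1$. Choose a set $B$ of $q$ peers of $K'$ saturated by step $t$. Let $A$ be the set of their mates that lie in $[t']$ and are saturated by step $t$.

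Each peer of $B$ has at least $b-3q$ mates in $A$. After step $t'$, each peer of $A$ is in the queue. It then has at most $2q$ free slots, because its later mates are in $K'$. By (B), $|A|<r$. By (A), $A\subseteq(t'-L,t']$ and $B\subseteq(t',t'+L]$. This contradicts (C) and proves the claim.

After step $n$, two components with at least $2q$ peers would therefore give two disjoint $q$-subsets of $(n-L,n]$ with no edge of $G$ between them. This has probability at most $L^{2q}(1-p)^{q^2}=o(1)$.

In a smaller component, the first peer $v$ is unsaturated, so $v>n-L$, and it made no link on arrival. Peer 1 was already saturated at that time, so $\ell_v\ge q$ by the claim. Such a $v$ exists with probability at most $L(1-p)^q=o(1)$. The configuration is thus connected w.h.p.

For the diameter we use the usual minimum degree argument (see [7]). Taking every third peer of a shortest path gives disjoint closed neighborhoods, and at most $L$ peers are unsaturated. So the diameter is at most $3(n/b+L)=O(n/b)$. Conversely, a link from $i$ raises the index by at most $N_i$. By Lemma 1 and Markov's inequality, the values $N_i>3b/p$ sum to $o(n)$ w.h.p. A path from $1$ to $n$ therefore has $\Omega(n/b)$ links. ∎

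## 4 Fragmentation of stable configurations

**Theorem 2.** *Fix $p\in(0,1)$. There is $C$ such that the following holds for all integers $L\ge b\ge1$. Given any history of the first $t_0$ steps that leaves at most $L$ peers in the queue, a cut occurs within the next $CL^2$ steps with probability at least $(2b)^{-Cb}$.*

*Proof of Theorem 1, part 1.* Take $L=\lceil\log^2n\rceil$. By Lemma 1, w.h.p. the queue never exceeds $L$ during the first $n$ steps. Split these steps into windows of length $\lceil CL^2\rceil$. The probability that $\lceil2(2b)^{Cb}\log n\rceil$ given consecutive windows all start with at most $L$ peers in the queue and contain no cut is at most $n^{-2}$. So w.h.p. every component has $O((2b)^{Cb}\log^5n)$ peers. For $c=1/(3C)$ and large $n$, this is at most $\sqrt n$. ∎

To prove Theorem 2, we give two probabilistic tools and define the energy. We then bias the tests so that the energy decreases, and finally close one block exactly. Throughout, $\eta=\min(p,1-p)/10$.

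### 4.1 Biased tests and degree sequences

Let $\mathbb Q$ be a law under which each test succeeds with probability $p+\delta\in(0,1)$. The bias $\delta$ may depend on the earlier tests, and vanishes after a fixed number of them. Write $\xi\in\{0,1\}$ for the outcome of a test, and sum over tests:
$$X=\sum\delta^2,\qquad Y=\sum\delta(\xi-p).$$

**Lemma 3.** *We have $d\mathbb Q/d\mathbb P\le e^{Y/(p(1-p))}$, and $\mathbb Q(|Y-X|>X/2+x)\le2e^{-4x}$ for $x>0$.*

*Proof.* Each test multiplies the likelihood ratio by $1+\delta(\xi-p)/(p(1-p))$. Hoeffding's lemma, applied test by test, gives $\mathbb E_{\mathbb Q}\,e^{\pm4(Y-X)-2X}\le1$. ∎

**Lemma 4.** *Let $r$ be large, and let $d_1,\dots,d_r$ be integers with even sum and $|d_i-pr|\le2\eta r$. Then $\mathcal G(r,p)$ has degree sequence $d$ with probability at least*
$$\exp\Big(-Cr\log r-\frac Cr\sum_i(d_i-pr)^2\Big).$$

*Proof.* Moving one unit of degree from a vertex $i$ to a vertex $j$ whose degree is smaller by at least 2 does not decrease the number of graphs. To see this, consider the $k$ other vertices adjacent to exactly one of $i,j$, and fix everything except which one. A count $\binom ka$ with $a\ge k/2+1$ becomes $\binom k{a-1}$. Hence $d$ is at least as likely as any integer sequence with the same sum that majorizes it.

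Sort $d$ in decreasing order. Obtain $d'$ by adding $2\sqrt{r\log r}$ to the first $\lfloor r/2\rfloor$ terms and subtracting it from the last $\lfloor r/2\rfloor$. Give the pair $ij$ the bias $\beta_i+\beta_j$, where
$$w_i=d_i'-p(r-1),\qquad \beta_i=\frac1{r-2}\Big(w_i-\frac{\sum_jw_j}{2(r-1)}\Big).$$
The biases are at most $8\eta$ in absolute value, the expected degrees are the $d_i'$, and $X\le Cr\log r+\frac Cr\sum(d_i-pr)^2$.

If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [8]. So the graph has exactly $\sum d_i/2$ edges with $\mathbb Q$-probability at least $r^{-2}$. By Hoeffding's inequality, all degrees are within $2\sqrt{r\log r}$ of their means, except with probability $2r^{-7}$. When both events hold, the degree sequence majorizes $d$.

By Lemma 3 with $x=r$, the sequences that majorize $d$ have total $\mathbb P$-probability at least $\frac12r^{-2}e^{-C(X+r)}$. There are at most $r^r$ degree sequences, and the lemma follows. ∎

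### 4.2 Energy of a run

Assume that $b$ is large; small quotas are treated at the end of Section 4.4. Let $m$ be an even integer with $|m-b/p|\le1$. Put
$$y_i=D_i+m,\qquad e_i=\tau_i-y_i=N_i-m+s_i+1 .$$
The sequence $(y_i)$ is nondecreasing. The term $y_i$ is known before step $i$, and predicts $\tau_i$ with error $e_i$.

We compare the run with an ideal one, in which peer $k$ is saturated at step $\sigma_k=m\lceil k/m\rceil$. Let $\theta(s)$ be the distance from $s$ to $2m\mathbb Z$. For the *cell* $(t,k)$, in column $t$ and row $k$, define
$$f(t,k)=t-k-\theta(t+k-1).$$
The *weight* of the cell is $|f(t,k)|$. We use three properties.

* **(F1)** Either $f(t+1,k)=f(t,k)+2$ and $f(t,k+1)=f(t,k)$ (a cell of the first kind), or $f(t+1,k)=f(t,k)$ and $f(t,k+1)=f(t,k)-2$ (second kind).
* **(F2)** $f(t,k)$ is positive if $t>\sigma_k$ and negative otherwise, since $f(\sigma_k,k)=-1$ and $f(\sigma_k+1,k)=1$.
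* **(F3)** $f(k+m,t)=-f(t,k)$, since $\theta(s+m)=m-\theta(s)$.

Say that $t$ is *between* $x$ and $x'$ if $\min(x,x')<t\le\max(x,x')$. Let $F_k(x)$ be the total weight of the cells $(t,k)$ with $t$ between $\sigma_k$ and $x$. By (F2), $F_k(x)-F_k(x-1)=f(x,k)$. Put $f_k=f(y_k,k)$. From (F1) and $0\le\theta\le m$ we get, for every integer $z$,
$$F_k(y_k+z)\le F_k(y_k)+f_kz+2z^2,\qquad -\ell_k-1\le f_k<m-\ell_k. \tag{1}$$

At *stage* $i$, sort $\tau_1,\dots,\tau_i$ as $x_1\le\dots\le x_i$. Call a cell $(t,k)$ *wrong* if $1\le k\le i$ and $t$ is between $\sigma_k$ and $x_k$. The *energy* $E_i\ge0$ is the total weight of the wrong cells with $t>i$.

Let $D_t^i=\#\{j\le i:\tau_j<t\}$. Then $t>x_k$ means $k\le D_t^i$, and $t>\sigma_k$ means $k\le\sigma_t-m$. If $t\le i+1$ then $D_t^i=D_t$, so the wrong cells of column $t$ are those with $k$ between $\sigma_t-m$ and $D_t$. By (F3) and (F1), for $t\le i+1$,
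$$\text{the wrong cells of column } t \text{ weigh } F_t(y_t) \text{ in total, and at most } |f_t| \text{ each.} \tag{2}$$

The next lemma shows that only prediction errors can raise the energy.

**Lemma 5.** $E_i-E_{i-1}\le f_ie_i+2e_i^2$.

*Proof.* From stage $i-1$ to stage $i$ we lose column $i$, which weighs $F_i(y_i)$ by (2). At stage $i$, a column $t>i$ contributes
$$\sum_{k=1}^if(t,k)\big(\mathbf 1[t>\sigma_k]-\mathbf 1[k\le D_t^i]\big).$$
Its increase since stage $i-1$ is
$$f(t,i)\mathbf 1[t>\sigma_i]-f(t,D_t^i)\mathbf 1[t>\tau_i]\le f(t,i)\big(\mathbf 1[t>\sigma_i]-\mathbf 1[t>\tau_i]\big),$$
because $D^i_t\le i$ and $f$ is nonincreasing in $k$. As $\sigma_i,\tau_i\ge i$, the right side sums to $F_i(\tau_i)$ over $t>i$. So $E_i-E_{i-1}\le F_i(\tau_i)-F_i(y_i)$, and (1) concludes. ∎

*Regular runs.* Let $t_1=t_0+\lceil10L^2/p\rceil+20m$, and let $T$ be the first multiple of $m$ after $t_1+m^2$. Note that $T-t_0\le CL^2$. The run is *regular* if, at every step in $(t_1-20m,\,T+20m]$, each peer $i$ that arrives or is in the queue satisfies $|N_i-m|\le\eta m$.

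By Lemma 1, at these steps the queue has at most $1.1m$ members, and they arrived in the last $1.1m$ steps. In particular $|f_i|,|e_i|\le2m$ in this range. The next three lemmas are deterministic.

**Lemma 6.** *In a regular run, $E_i\le C\sum_{i-6m<k\le i}(f_k^2+e_k^2)$ for $t_1\le i\le T$.*

*Proof.* Work at stage $i$ and put $z_k=x_k-y_k$. By regularity, rows $k\le i-2m$ have no wrong cell with $t>i$. So (1) gives
$$E_i\le\sum_{i-2m<k\le i}F_k(x_k)\le\sum_{i-2m<k\le i}\big(F_k(y_k)+f_kz_k+2z_k^2\big).$$
By (2), the terms $F_k(y_k)$ add up to the weight of the wrong cells in the columns of $(i-2m,i]$. By regularity, these cells lie in the rows of $(i-4m,i]$.

In column $t$, the wrong cells of the second kind have distinct integer weights, by (F1). By (2) they weigh at most $f_t^2$ in total. Likewise, the wrong cells of the first kind in row $k$ weigh at most $f(x_k,k)^2\le(|f_k|+2|z_k|)^2$. Therefore
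$$E_i\le C\sum_{i-4m<k\le i}(f_k^2+z_k^2).$$

Now replace $\tau_k$ by $y_k$ for all $k\le i-6m$. Both values are at most $i-4m$, whereas the last $4m$ peers have $\tau_k>i-4m$. So the $4m$ largest values $x_k$ do not change. Sorting a sequence does not increase its Euclidean distance to the nondecreasing sequence $(y_k)$. Hence $\sum_{i-4m<k\le i}z_k^2\le\sum_{i-6m<k\le i}e_k^2$. ∎

**Lemma 7.** *In a regular run, every interval $I\subseteq(t_1-6m,T]$ satisfies*
$$\sum_{i\in I}(s_i^2+s_if_i^+)\le C\sum_{\operatorname{dist}(k,I)\le2m}(N_k-m)^2,\qquad\text{where } f_i^+=\max(f_i,0).$$

*Proof.* Suppose that $j$ is the $\rho$-th peer to skip $i$. Let $k$ be one of the first $m/2$ members of the queue before step $j$. At least $N_j-m/2\ge0.4m$ members are behind $k$ and ahead of $i$, and they have been in the queue since $i$ arrived. So $k$ has been among the first $0.7m$ members since then, and all $\rho$ peers that skipped $i$ tested $k$.

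These $\rho$ peers never joined the queue, and $k$ has also been tested with the other members. Hence $N_k\ge\ell_j-1+\rho$. Since $s_j=\ell_j-N_j\ge1$, both $s_j$ and $\rho$ are at most
$$w_j=|N_j-m|+\min_k|N_k-m|,$$
where the minimum is over the $m/2$ choices of $k$. Also $\ell_i,\ell_j\ge N_j$, so $f_i,f_j\le w_j$ by (1).

A skipping peer $j$ thus contributes at most $2w_j^2$. A skipped peer $i$ contributes at most $\sum_{j\text{ skips }i}3w_j$, because $s_i^2=\sum_{\rho\le s_i}(2\rho-1)$. Each $j$ skips at most $w_j$ peers. The total is therefore at most $5\sum w_j^2$, over the skipping peers in $I$ or at most $1.1m$ after it. To conclude, bound the minimum by an average:
$$w_j^2\le2(N_j-m)^2+\frac4m\sum_{j-2m<k<j}(N_k-m)^2 .\qquad∎$$

**Lemma 8.** *In a regular run, real numbers $h_i$ that vanish outside $(t_1,T]$ satisfy*
$$m\sum_ih_i^2\le C\sum_{ij\text{ tested}}(h_i+h_j)^2 .$$

*Proof.* Each $i\in(t_1,T]$ belongs to a set of at least $m/3$ pairwise tested peers. If $\ell_i\ge m/3$, take $i$ and the peers it tests on arrival. Otherwise every $j\in[i,i+m/2]$ has $\tau_j\ge D_i+1+0.9m>i+m/2$, so these peers are in the queue together.

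Thus $i$ lies in at least $m^2/20$ tested triangles $ijk$. In each of them,
$$2h_i=(h_i+h_j)+(h_i+h_k)-(h_j+h_k).$$
Square and sum, noting that a pair with an end in $(t_1,T]$ lies in at most $1.1m$ tested triangles. ∎

### 4.3 Synchronizing the peers

**Lemma 9.** *Given the history at step $t_0$, with probability at least $b^{-Cb}$ the run is regular and*
$$\sum_{T-3m<i\le T}(f_i^2+e_i^2+s_i^2)\le Cb^2\log b. \tag{3}$$

*Proof.* Let $\gamma\le\eta p/8$ be a small positive constant. Until it is chosen below, the constants $C$ do not depend on it. On $J=(t_1-10m,\,T+10m]$ define
$$\lambda_i=\Big(\frac1\gamma+\frac{\gamma(T-i)}m\Big)^{-1}.$$
These weights are at most $2\gamma$, and vary by a factor at most 2 over $10m$ steps. They satisfy
$$\lambda_T=\gamma,\qquad\lambda_{t_1}\le\frac1{\gamma m},\qquad\lambda_{i+1}-\lambda_i=\frac\gamma m\lambda_i\lambda_{i+1},\qquad\sum_{i\in J}\lambda_i\le\frac{Cm\log b}\gamma .$$

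Put $h_i=\lambda_i\max(f_i,-2m)$ for $i\in(t_1,T]$, and $h_i=0$ otherwise. Up to step $T+2m$, give the test of $ij$ the bias
$$\delta_{ij}=(h_i+h_j)/m .$$
This favors the links of peers that are predicted to be late. The bias is known before the test, and $|\delta_{ij}|\le4\gamma\le\eta p/2$. Let $\mathbb Q$ be the resulting law. It agrees with $\mathbb P$ up to step $t_1$.

*Three likely events.* First, the run is regular with $\mathbb Q$-probability at least $0.9-o(1)$ as $b\to\infty$. Indeed, the initial queue has at most $L^2$ free slots and its head is tested at every step. By Markov's inequality, its members have all left by step $t_1-20m$ with probability at least $0.9$. By Lemma 1, so have the peers of $(t_0,t_1-23m]$, except with probability $o(1)$. Each of the $O(m^2)$ other peers concerned violates $|N_i-m|\le\eta m$ with probability $e^{-\Omega(b)}$, by Chernoff's bound.

Second, $|Y-X|\le X/2+b$ with probability $1-o(1)$, by Lemma 3.

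Third, let $M_i$ be the sum of $\xi-p-\delta$ over the tests of $i$. It is a stopped martingale, so $\mathbb E_{\mathbb Q}M_i^2\le\mathbb E_{\mathbb Q}N_i/4\le m$. With probability at least $0.9$,
$$\sum_{i\in J}\lambda_i(M_i^2+m)\le C\gamma^{-1}m^2\log b .$$

The three events hold together with $\mathbb Q$-probability at least $1/2$. We assume them from now on, so that $h_i=\lambda_if_i$ on $(t_1,T]$.

*Errors.* Put $\nu_i=N_i-b/p$ and $Z=\sum_{i\in J}\lambda_i(\nu_i^2+m)$. Peer $i$ has exactly $b$ successful tests, so $-p\nu_i$ is the sum of $\xi-p$ over its tests. Consequently
$$-\sum_ih_i\nu_i=\frac mpY\ge\frac mp\Big(\frac X2-b\Big). \tag{4}$$
The same identity and the Cauchy–Schwarz inequality give $\nu_i^2\le CM_i^2+Cm\sum_{j:\,ij\text{ tested}}\delta_{ij}^2$. With Lemma 8, we obtain
$$Z\le C\gamma^{-1}m^2\log b+C\gamma mX,\qquad\sum_ih_i^2\le CmX. \tag{5}$$
Since $|e_i-\nu_i-s_i|\le2$, Lemma 7 applied to intervals of length at most $m$ gives
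$$\sum_{t_1-6m<i\le T}\lambda_i\big(e_i^2+s_i^2+s_if_i^++|f_i|\big)\le CZ. \tag{6}$$

*Energy balance.* By Lemma 5,
$$0\le\lambda_TE_T\le\lambda_{t_1}E_{t_1}+\sum_{i=t_1}^{T-1}(\lambda_{i+1}-\lambda_i)E_i+\sum_{i=t_1+1}^T\lambda_i(f_ie_i+2e_i^2).$$
By Lemma 6, the first term on the right is at most $Cm^2/\gamma$. By Lemma 6 and (6), the second is at most
$$C\gamma\sum_{t_1-6m<k\le T}\lambda_k^2(f_k^2+e_k^2)\le C\gamma\sum_kh_k^2+CZ+Cm/\gamma .$$
By (6), the third is at most $\sum h_i\nu_i+CZ$. Substituting (4) and (5), we find
$$\frac m{2p}X\le C\gamma mX+C\gamma^{-1}m^2\log b .$$

Choose $\gamma$ so that $C\gamma\le1/(4p)$. Then $X$ and $Y$ are at most $Cb\log b$. By (5), $Z$ and $\sum h_i^2$ are at most $Cb^2\log b$. As $\lambda_i\ge\gamma/2$ on $(T-3m,T]$, these bounds and (6) give (3). Finally, by Lemma 3, an event of $\mathbb Q$-probability at least $1/2$ on which $Y\le Cb\log b$ has $\mathbb P$-probability at least $b^{-Cb}$. ∎

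### 4.4 Closing the last block

*Proof of Theorem 2.* A symmetric $r\times r$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1 has norm at most $C(\sqrt r+x)$, except with probability $4e^{-x^2}$ [9, Corollary 4.4.8]. Apply this to the centered adjacency matrix of $G$ on $(T-3m,T]$, with $x^2$ a large multiple of $b\log b$. The exceptional event then has less than half the probability given by Lemma 9.

So, with probability at least $b^{-Cb}$, the conclusion of Lemma 9 holds and every $S\subseteq(T-3m,T]$ satisfies
$$\sum_{j\in S}\big(\deg_{G[S]}(j)-p|S|\big)^2\le Cb^2\log b. \tag{7}$$
Consider such a run. Let $u$ be the least integer whose cube exceeds the right side of (3). Thus $u^3=O(b^2\log b)$ and $u=o(m)$.

*The last block is nearly closed.* Put $v_j=y_j-T$. For $j=T-m+a$ with $1\le a\le m$, the definition of $f$ gives $f_j=v_j-a+\theta(v_j+a-1)$. Use $\theta(s)\ge\min(s,2m-s)$ when $v_j\ge1$, and $\theta(s)\le|s|$ otherwise. In both cases
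$$|f_j|\ge\min(|v_j|,\,a,\,m-a).$$
By (3), each of $(T-m+u,\,T-m+2u]$ and $(T-2u,\,T-u]$ contains a $j$ with $|f_j|<u$, and hence $|v_j|<u$. Since $(v_j)$ is nondecreasing, $|v_j|<u$ throughout $[T-m+2u,\,T-2u+1]$. There we also have $|v_j|\le|f_j|$.

Let $S$ be the set of peers of $[T]$ with $\tau_j>T-2u$. It consists of the queue $S'$ after step $T-2u$ and of the last $2u$ peers. It lies in $(T-3m,T]$, and $|S|=m-v_{T-2u+1}$ differs from $m$ by less than $u$.

For $j\in S'$ we have $-2u<\tau_j-T=v_j+e_j$ and $v_j<u$. If $j\ge T-m+2u$, then $|\tau_j-T|\le|f_j|+|e_j|$. The other members of $S'$ number at most $\ell_{T-m+2u}<3u$, and satisfy $|\tau_j-T|\le2u+|e_j|$. Hence
$$\sum_{j\in S'}(\tau_j-T)^2\le Cb^2\log b. \tag{8}$$

Let $a_j$ be the number of links from $j\in S$ to $[T]\setminus S$. It is $0$ for the last $2u$ peers, so for them $|b-a_j-p|S||\le u+1$. A peer $j\in S'$ has at most $(\tau_j-T)^+$ mates beyond $T$, and at most $s_j+(T-\tau_j)^+$ untested pairs inside $S$. Thus
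$$|b-a_j-\deg_{G[S]}(j)|\le|\tau_j-T|+s_j .$$
It also satisfies $a_j\le N_j-|S'|+1\le\eta m+3u+1$. With (3), (7) and (8), this gives
$$\sum_{j\in S}(b-a_j-p|S|)^2\le Cb^2\log b,\qquad\max_{j\in S}\big|b-a_j-p|S|\big|\le2\eta|S|. \tag{9}$$

*Exact closure.* Now fix a set $S\subseteq(T-3m,T]$ whose size is within $u$ of $m$. Let $\mathcal A_S$ be the following event: after step $T$ of the $S$-relaxed run, all peers of $[T]\setminus S$ are saturated, and the numbers $a_j$ of links of the peers of $S$ satisfy (9). Each run considered above belongs to $\mathcal A_S$ for its own set $S$. There are at most $2^{3m}$ sets, so one of them has $\mathbb P(\mathcal A_S)\ge b^{-Cb}$.

On $\mathcal A_S$, the sum $\sum_{j\in S}(b-a_j)$ has the parity of $bT$, which is even. The relaxed run is independent of $G[S]$. By Lemma 4 and (9), $G[S]$ therefore has degrees exactly $b-a_j$ with conditional probability at least $b^{-Cb}$.

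In that case, add all of $G[S]$ to the links of the relaxed run. The result is a $b$-regular configuration on $[T]$. An acceptable unlinked pair is not inside $S$, so one of its ends was saturated with better mates in the relaxed run. This configuration is therefore the stable configuration of $[T]$, and $T$ is a cut.

*Small quotas.* Finitely many values of $b$ remain. After $\lceil10L^2/p\rceil$ steps, the members of the initial queue have left with probability at least $0.9$. By Lemma 1, the queue then has length at most $C$ with probability at least $1/2$. Only finitely many lists of free slots are possible for such a queue. From each of them a cut has positive probability, since every graph of maximum degree at most $b$ is an induced subgraph of a finite $b$-regular graph. Increasing $C$ completes the proof. ∎

## 5 Discussion and future work

*The constant.* Theorem 1 fixes the order of the threshold but not its constant, and we have not proved that the transition is sharp. The upper bound charges only for closing the last block. The construction also pays for synchronizing the earlier ones. If that cost is unavoidable, the constant $2p$ can be lowered.

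*Network size.* The bounds are asymptotic and do not contradict the simulations of [1], where $\log n/\log\log n$ is below 4. They show that the observed connectivity cannot persist at a fixed quota: the proof of part 1 then gives components of polylogarithmic size.

*Other parameters.* We assumed a fixed $p$ and a common quota. In deployed networks a peer often knows a vanishing fraction of the others, and quotas differ. The threshold remains to be determined in both cases.

## 6 Conclusion

With global preferences and a random acceptance graph of fixed density $p\in(0,1)$, the common quota needed for a connected stable configuration has order $\log n/\log\log n$. Above the threshold, and up to $b=n^{1/3}$, the diameter has the order $n/b$ reported in [1]. Below it, the network falls into small components.
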